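# Deconfounding Without Classifying: The Case of Gaussian Groups That Differ Only in Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin (2026a) estimates treatment effects under a latent group confounder by first classifying patients from their covariates. This paper asks what any estimator can achieve. Outcomes are bounded. Within each group, the $p$ covariates are mean-zero Gaussian and independent of treatment and outcome. The unknown covariance matrices are separated by a standardized squared Frobenius distance of at least $\gamma\in[1,p]$. Let $r=N\gamma^2/p^2$. For two groups and $N\ge Cp$ patients, the minimax error for the average treatment effect is of order $\rho=\min\{1,N^{-1/2}(1+1/r)\}$. For the unordered group-specific effects, it is of order $\rho^{1/3}$ when $r$ is below a small constant, and $N^{-1/2}$ when $r$ and $\gamma$ are above a large one. The best rate thus jumps from $N^{-1/6}$ to $N^{-1/2}$ across a bounded range of $r$. Consistent estimation also remains possible in a regime where patients cannot be classified. The lower bounds extend to any fixed number of groups.

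**JEL Codes:** C13, C21, C38, C55.

**Keywords:** Unobserved Heterogeneity, Latent Groups, Treatment Effects, Minimax Rates, K-means.

## 1 Introduction

A policymaker who writes clinical guidelines from observational data must allow for health states that affect both prescriptions and outcomes but are never recorded. Langevin (2026a) assumes that treatment is unconfounded within each of $\bar S$ such states. He recovers the states with a weighted K-means algorithm and estimates a conditional average treatment effect (CATE) in each. The groups need not differ in their mean covariates, because differences in covariance are meant to suffice. His Corollary 2 gives root-$N$ rates when $p/N\to\infty$, for the classifier evaluated at the true parameters. The argument requires every patient to be classified correctly.

In practice the covariance matrices must be learned, and they have on the order of $p^2$ entries. This paper measures the resulting cost in a Gaussian version of the model, where the covariates have mean zero and affect nothing once the group is given. The cost is governed by $r=N\gamma^2/p^2$, where $\gamma\ge1$ measures the separation between the covariances.

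The first contribution is a lower bound. If $r$ is below a small constant, no estimator attains worst-case CATE error of smaller order than $\min\{1,(Nr^{2\bar S-2})^{-1/(4\bar S-2)}\}$. With four groups, the number selected in Langevin's application, this is at best $N^{-1/14}$. The bound holds even if $\gamma\to\infty$, provided $r$ stays small. A companion bound holds for the average treatment effect (ATE).

The second contribution is an estimator that attains both bounds when there are two groups and $N\ge Cp$. It corrects for confounding through moment identities and does not need accurate memberships. The ATE can then be estimated at the root-$N$ rate if and only if $r$ is bounded away from zero, and consistently if and only if $r\sqrt N\to\infty$. When $N^{-1/2}\ll r\ll1$, the ATE and both CATEs are consistently estimable. Yet in the worst case, no classifier does materially better than naming the larger group.

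The paper relates to three strands of literature. The first recovers the latent variable and then adjusts for it (Bonhomme and Manresa, 2015; Kallus et al., 2018; Langevin, 2026b). Limits on the recovery step are studied by Ndaoud (2022), Chen and Zhang (2021) and Davis et al. (2021). Those limits concern labels, and the results below show that the limits for treatment effects are different.

The second strand uses proxies or mixture models to avoid recovering individual labels (Kuroki and Pearl, 2014; Miao et al., 2018; Deaner, 2021; Mazaheri et al., 2024; Saha et al., 2026). The idea that classification is unnecessary belongs to this work. To our knowledge, it gives no matching bounds when the informative proxy must itself be learned from unrestricted covariance matrices.

The third strand concerns finite mixtures. Moment matching and the exponent $1/(4\bar S-2)$ are due to Heinrich and Kahn (2018) and Wu and Yang (2020); see also Doss et al. (2023). In those papers the mixture components nearly coincide, whereas here they can be far apart.

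Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs and Appendix B the estimator.

## 2 Notation and General Framework

### 2.1 Notation

We observe $N$ independent copies of $(Y,D,X)$. The covariates are $X\in\mathbb R^p$, the treatment option is $D$, and the outcome is $Y=Y(D)$. The group $S\in\{1,\dots,\bar S\}$ is unobserved. We compare options $1$ and $0$. Other options, such as other drugs or partial adherence, may also be present.

For matrices or tensors, $A\cdot B$ is the entrywise inner product and $\|A\|$ the associated Frobenius norm. Fix $\bar S\ge2$, $0<w\le4^{1-\bar S}$ and $0<\epsilon\le1/8$. Constants $c,C>0$ depend only on these three numbers, and $\asymp$ means equality up to such constants.

**Assumption 1** (Group-wise unconfoundedness). Given $S$, the covariates, the treatment and the vector of potential outcomes are mutually independent.

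**Assumption 2** (Bounded outcomes and overlap). Outcomes lie in $[0,1]$. For every group $s$ and $d\in\{0,1\}$, we have $\Pr[S=s]\ge w$ and $\Pr[D=d\mid S=s]\ge\epsilon$.

**Assumption 3** (Covariance separation). We have $X\mid S=s\sim N(0,\Sigma_s)$ with $\Sigma_s$ positive definite. Writing $\bar\Sigma=\operatorname{Var}[X]$,
$$\|\bar\Sigma^{-1/2}(\Sigma_s-\Sigma_{s'})\bar\Sigma^{-1/2}\|^2\ge\gamma\qquad\text{for all } s\ne s'.$$

Let $\mathcal P$ be the class of distributions that satisfy these assumptions. Throughout, $1\le\gamma\le p$ and $r=N\gamma^2/p^2$.

### 2.2 Estimands and Decision Criteria

The ATE is $\tau=\mathbb E[Y(1)-Y(0)]$. Let $\tau_{(1)}\le\dots\le\tau_{(\bar S)}$ be the CATEs $\mathbb E[Y(1)-Y(0)\mid S=s]$, sorted because group labels are arbitrary. The minimax risks are
$$\mathcal R_{\rm ATE}=\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E|\hat\tau-\tau|,\qquad \mathcal R_{\rm CATE}=\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E\max_s|\hat\tau_{(s)}-\tau_{(s)}|.$$

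## 3 Methods and Results

### 3.1 CATE Estimation Without Memberships

Suppose $\bar S=2$. Recode the group as a variable $s$ with mean zero, variance one and third moment $\kappa$. Then $s^2=1+\kappa s$ and $|\kappa|\le w^{-1/2}$, and $s$ takes the values $s_\pm(\kappa)=(\kappa\pm\sqrt{\kappa^2+4})/2$. Put
$$F=\big(1[D=0],\ Y1[D=0],\ 1[D=1],\ Y1[D=1]\big)^\top .$$
For a fixed linear transformation $x$ of $X$, define $\bar F$, $g$, $\Sigma$ and $\Delta$ by
$$\mathbb E[F\mid s]=\bar F+sg,\qquad \operatorname{Var}[x\mid s]=\Sigma+s\Delta .$$
Let $\Omega=gg^\top$ and $b=\kappa g$.

**Definition 1.** Let $\mathcal M$ be a finite list of positive semidefinite matrices, and set
$$\mathcal B(A,A')=\sum_{M\in\mathcal M}\{(M\cdot A)(M\cdot A')+2\operatorname{tr}(MAMA')\},\qquad K=\mathcal B(\Delta,\Delta).$$
For a block of four independent patients $(x_k,F^{k})$, $k=1,\dots,4$, set $\Phi=x_1x_1^\top-x_2x_2^\top$ and $G_j=\frac12(F^1_j-F^2_j)\Phi$. With $m_{kl}=x_k^\top Mx_l$, set
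$$H=\sum_{M\in\mathcal M}\{(m_{11}-m_{22})(m_{11}-m_{33})-2m_{12}^2-2m_{13}^2+2m_{23}^2\}.$$

**Lemma 1.** *Suppose Assumptions 1–3 hold with $\bar S=2$. Then $K\ge\sum_{M}(M\cdot\Delta)^2$, and*
$$\mathbb EH=K,\qquad \mathbb E[(F^1-F^4)H]=Kb,\qquad \mathbb EG_j=g_j\Delta,\qquad \mathcal B(\mathbb EG_j,\mathbb EG_l)=K\Omega_{jl}.$$
*If $j$ and $l$ index $1[D=d]$ and $Y1[D=d]$, then*
$$\mathbb E[Y(d)]=\frac{\bar F_l}{\bar F_j}+\frac{\Omega_{jj}\bar F_l/\bar F_j-\Omega_{jl}}{\bar F_j^2+\bar F_jb_j-\Omega_{jj}},\tag{1}$$
*and the last denominator is at least $\epsilon^2$.*

The first term of (1) is the naive estimand, and the second removes the confounding. The identities hold for any list $\mathcal M$, so a poor choice of $\mathcal M$ only makes $K$ small. Algorithm 1 in Appendix B chooses $\mathcal M$ on one subsample and estimates the moments on others. It does not use $\gamma$.

### 3.2 Minimax Rates

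**Theorem 1.** *Let $\bar S\ge2$. There is $c_0>0$ such that, whenever $r\le c_0$,*
$$\mathcal R_{\rm ATE}\ge c\min\Big\{1,\frac1{\sqrt N\,r^{\bar S-1}}\Big\},\qquad \mathcal R_{\rm CATE}\ge c\min\Big\{1,\frac1{\sqrt N\,r^{\bar S-1}}\Big\}^{1/(2\bar S-1)}.$$

**Theorem 2.** *Let $\bar S=2$ and $\rho=\min\{1,N^{-1/2}(1+1/r)\}$. There are constants $C_0,C_1$ such that, for $N\ge C_0p$, the following hold uniformly over $\mathcal P$.*

*(i) Algorithm 1 has expected ATE error at most $C\rho$ and expected CATE error at most $C\rho^{1/3}$, with or without its optional step.*

*(ii) If $r\ge C_1$, $\gamma\ge C_1$ and the optional step is used, the expected CATE error is at most $CN^{-1/2}$.*

**Corollary 1.** *If $\bar S=2$ and $N\ge C_0p$, then*
$$\mathcal R_{\rm ATE}\asymp\min\Big\{1,\ \frac1{\sqrt N}+\frac{p^2}{\gamma^2N^{3/2}}\Big\},\qquad
\mathcal R_{\rm CATE}\asymp\begin{cases}\min\{1,(Nr^2)^{-1/6}\}&\text{if } r\le c_0,\\ N^{-1/2}&\text{if } r,\gamma\ge C_1.\end{cases}$$

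**Proposition 1.** *Let $r\le c_0$ and label the groups by the rank of their CATEs. Consider any rule that predicts a new patient's group from the sample and that patient's covariates. There is a distribution in $\mathcal P$, with distinct CATEs, under which the rule is correct with probability at most $\max_s\Pr[S=s]+Cr^{1/4}$.*

**Proposition 2.** *If $\bar S=2$ and $p\ge N+\lceil\gamma\rceil$, then both minimax risks are at least $c$, whatever the value of $r$.*

For two groups, a fixed $\gamma\ge C_1$ and large $N$, the rates are as follows. Constants in the table may depend on $\gamma$.

| Number of covariates | ATE | CATEs |
|---|---|---|
| $p\le c\sqrt N$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $C\sqrt N\le p\le N^{3/4}$ | $p^2/N^{3/2}$ | $p^{2/3}/N^{1/2}$ |
| $p\ge N^{3/4}$ | $1$ | $1$ |

The intuition for small $r$ is that confounding helps to reveal the confounder. If the groups differ by $\theta$ in their treatments or outcomes, regressing $XX^\top$ on $F$ yields a proxy whose squared signal-to-noise ratio is about $r\theta^2$. Deciding which group is the larger requires a moment of size $r\theta^3$. That moment is lost in sampling noise once $r\theta^3\lesssim N^{-1/2}$. A wrong decision costs $\theta$ in the CATEs but only $\theta^3$ in the ATE. When $r$ and $\gamma$ are large, the covariates alone yield a proxy of constant strength, which explains the jump.

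The proof of Theorem 1 compares each additional patient with a small amount of Gaussian information about $\Delta$. This adapts the interpolation method of Guerra (2003) and Barbier and Macris (2019) to a testing problem. It uses the bound on posterior covariances of Eldan (2020), in the form given by El Alaoui and Montanari (2022). It also uses a second-moment estimate of the kind found in Banks et al. (2018).

Langevin's Assumption 8 requires the Cholesky factors of the precision matrices to differ in a nonvanishing share of their entries. Imposing it does not remove Theorem 1 or Proposition 2, because their examples satisfy Assumption 3 with slack. Rounding each group's factor to its own arbitrarily fine grid makes all lower-triangular entries differ, and changes every risk arbitrarily little. In particular, Proposition 2 shows that no feasible estimator is uniformly consistent under his assumptions when $p/N\to\infty$.

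## 4 Discussion and Conclusion

For two Gaussian groups and $N\ge C_0p$, correct classification of every patient can be replaced by much weaker requirements. Root-$N$ estimation of the ATE needs exactly $p\lesssim\gamma\sqrt N$. Consistent estimation of the ATE or the CATEs needs exactly $p\ll\gamma N^{3/4}$. By Proposition 1, knowing the CATEs does not mean that a policy rule can assign treatments by group.

Several questions remain open. For $\bar S\ge3$ only lower bounds are proved. For two groups, the CATE rate is not determined when $r>c_0$ and $\min(r,\gamma)<C_1$. The lower bounds carry over to any larger model, but the upper bounds use normality and zero means. The optional step behind Theorem 2(ii) takes exponential time, while the rest of the algorithm takes polynomial time. Finally, these are worst-case results, and they do not show that any estimate for the hepatitis C cohort is wrong.

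## References

Banks, J., C. Moore, R. Vershynin, N. Verzelen and J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory* 64.

Barbier, J. and N. Macris (2019). The adaptive interpolation method. *Probab. Theory Relat. Fields* 174.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83.

Chen, X. and A. Y. Zhang (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

Davis, D., M. Díaz and K. Wang (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Deaner, B. (2021). Many proxy controls. arXiv:2110.03973.

Doss, N., Y. Wu, P. Yang and H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.

El Alaoui, A. and A. Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68.

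Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields* 176.

Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. *Commun. Math. Phys.* 233.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kallus, N., X. Mao and M. Udell (2018). Causal inference with noisy and missing covariates via matrix factorization. arXiv:1806.00811.

Kuroki, M. and J. Pearl (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Langevin, R. (2026a). Policy learning with observational data: the case of hepatitis C treatment for HIV/HCV co-infected patients. arXiv:2605.16593.

Langevin, R. (2026b). Bias-reduced estimation of finite mixtures. arXiv:2601.20197.

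Liptser, R. and A. Shiryaev (2001). *Statistics of Random Processes I*. Springer.

Mazaheri, B., C. Squires and C. Uhler (2024). Synthetic potential outcomes and causal mixture identifiability. arXiv:2405.19225.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Miao, W., Z. Geng and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Saha, A., S. Bates and D. Shah (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

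Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

## Appendix A: Proofs

The proofs use five standard facts.

**(F1)** An $\ell$-Lipschitz function $f$ of a Haar unitary $q\times q$ matrix, $q\ge3$, satisfies $\Pr[|f-\mathbb Ef|>u]\le2e^{-cqu^2/\ell^2}$ (Meckes, 2019, Theorem 5.17).

**(F2)** A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_{L^m}\le(m-1)^{k/2}\|f\|_{L^2}$ for $m\ge2$ (Janson, 1997, Chapter 5).

**(F3)** Let $\Delta$ and $f$ be bounded, and let $Z_t=t\Delta+B_t$ with $B$ an independent standard Brownian motion. Let $\langle\cdot\rangle$ denote expectation given $Z_t$ and any data independent of $B$. The filtering equation gives $\partial_t\mathbb E\langle f\rangle^2=\mathbb E\|\langle(f-\langle f\rangle)\Delta\rangle\|^2$ (Liptser and Shiryaev, 2001, Chapter 8).

**(F4)** A locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^m}\le C\sqrt m\,\|\nabla f\|_{L^m}$ for $m\ge2$ (Pisier, 1986).

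**(F5)** Take $n\ge Cp$ independent isotropic vectors in $\mathbb R^p$ with bounded sub-Gaussian norm. Their sample second-moment matrix lies between $I/2$ and $3I/2$ with probability at least $1-2e^{-cn}$ (Vershynin, 2018, Theorem 4.6.1).

### A.1 Proof of Lemma 1

Since $\operatorname{tr}(M\Delta M\Delta)=\|M^{1/2}\Delta M^{1/2}\|^2\ge0$, the bound on $K$ holds.

Let $s$ be the first patient's group and $\Sigma_s=\Sigma+s\Delta$. Given $s$, the summand of $H$ has mean
$$s^2(M\cdot\Delta)^2+2\operatorname{tr}(M\Sigma_sM\Sigma_s)-4\operatorname{tr}(M\Sigma_sM\Sigma)+2\operatorname{tr}(M\Sigma M\Sigma).$$
Hence $\mathbb E[H\mid s]=s^2K$. The four identities follow because $F$ and $x$ are independent given $s$.

By Assumption 1, $\mathbb E[Y(d)]=\mathbb E[(\bar F_l+g_ls)/(\bar F_j+g_js)]$. Multiply numerator and denominator by $\bar F_j+g_j(\kappa-s)$, which is the propensity of the other group. The denominator becomes the constant $\bar F_j^2+\bar F_jb_j-\Omega_{jj}\ge\epsilon^2$. The numerator has mean $\bar F_l\bar F_j+\bar F_lb_j-\Omega_{jl}$. Rearranging gives (1). ∎

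### A.2 Proof of Theorem 1

**Step 1: two hypotheses.** Let $L=2\bar S-2$ and let $h$ be a uniform random sign. Let $\nu_h$ be the law of the average of $L+1$ independent random signs, conditioned on their product being $h$. It has $\bar S$ atoms in $[-1,1]$, spaced $4/(L+1)$ apart, each of mass at least $2^{-L}\ge w$.

The integral of a function against $\nu_1-\nu_{-1}$ is $2^{-L}$ times its finite difference of order $L+1$ with step $2/(L+1)$. The moments $\mu_m(h)$ of $\nu_h$ therefore do not depend on $h$ for $m\le L$, and $\mu_1=0$.

Identify the groups with the atoms $s\sim\nu_h$. Fix $\theta\in(0,1/2]$ and let $f(u)=2-4/(3+u)$. Take $D\in\{0,1\}$ and
$$\Pr[D=1\mid s]=\frac{3+\theta s}4,\qquad Y(0)=0,\qquad Y(1)\mid s\sim\text{Bernoulli}(f(\theta s)).$$
Assumption 2 holds. Let $\pi$ give the cells $(D,Y)=(1,1),(1,0),(0,0)$ the masses $\frac12,\frac14,\frac14$, and let $V=2Y-1$. Given $s$, the pair $(D,Y)$ has density $1+\theta sV$ with respect to $\pi$.

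The CATE of group $s$ is $f(\theta s)$. Both $f'$ and $|f^{(L+1)}|$ are bounded away from zero on $[-\frac12,\frac12]$. Between $h=1$ and $h=-1$, it follows that
$$\text{the ATEs differ by at least } c\theta^{L+1},\quad\text{and the largest CATEs by at least } c\theta.\tag{2}$$

Let $q=\lfloor p/4\rfloor$, which is large because $p^2\ge1/c_0$. Let $O$ be a Haar unitary $q\times q$ matrix, independent of $h$, viewed as a real orthogonal $2q\times2q$ matrix. Set
$$\Delta=\beta\begin{pmatrix}0&O^\top\\O&0\end{pmatrix},\qquad\beta^2=\frac{(L+1)^2\gamma}{32q},\qquad X\mid s\sim N(0,I+s\Delta),$$
padding $\Delta$ with zeros to size $p$. Put $a=N\beta^4\asymp r$. For small $c_0$ we have $\beta^2\le1/8$. Also $\bar\Sigma=I$, and the separation is at least $2\gamma$. Every realization of $(h,\Delta)$ thus gives a member of $\mathcal P$.

**Step 2: the likelihood of one patient.** Let $P_0=N(0,I)\otimes\pi$, with expectation $\mathbb E_0$ and $L^2$ norm $\|\cdot\|_0$. Under $N(0,I+\Delta)$, the Hermite generating function $e^{u^\top X-\|u\|^2/2}$ has mean $e^{u^\top\Delta u/2}$. The density of this law with respect to $N(0,I)$ is therefore $\sum_m\ell_m[\Delta^{\otimes m}]$, where
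$$\ell_m[\mathsf T]=\frac{\mathsf T\cdot\mathrm{He}_{2m}(X)}{2^mm!}$$
and $\mathrm{He}_{2m}$ is the Hermite tensor. Different orders are orthogonal, and
$$\|\ell_m[\mathsf T]\|_0^2\le\binom{2m}m4^{-m}\|\mathsf T\|^2\le\|\mathsf T\|^2.\tag{3}$$

One patient consequently has $P_0$-density
$$\Lambda=\sum_{m\ge0}\alpha_m\,\ell_m[\Delta^{\otimes m}],\qquad \alpha_m=\mu_m(h)+\theta V\mu_{m+1}(h).$$
Here $\alpha_0=1$, $|\alpha_1|\le\theta$ and $|\alpha_m|\le2$. For $m<L$, the coefficient $\alpha_m$ does not depend on $h$. The part of $\alpha_L$ that depends on $h$ is at most $\theta$ in absolute value.

For two parameter values $(h,\Delta)$ and $(h',\Delta')$, put $W=O^\top O'$ and
$$Q=\Delta\cdot\Delta'=2\beta^2\operatorname{tr}W,\qquad R=\beta^2\Big(1+\sum_{j\ge1}2^{-j}|\operatorname{tr}W^j|\Big).$$
Then $|Q|\le4R$. Let $k_m=\mathbb E_0\big[\ell_m[\Delta^{\otimes m}]\,\ell_m[\Delta'^{\otimes m}]\big]$. Gaussian integration gives
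$$\sum_mk_mz^m=\det(I-z\Delta\Delta')^{-1/2}=\exp\Big(\sum_{j\ge1}\frac{z^j\beta^{2j}}j\operatorname{tr}W^j\Big).$$
For complex $|z|\le1/(4\beta^2)$, the exponent has modulus at most $4|z|R$. Apply Cauchy's estimate at radius $1/(4R)$ if $R\le1/8$, and at radius $2$ otherwise. This yields
$$\sum_{m\ge j}|k_m|\le CR^je^{8R},\qquad 1\le j\le L+1.\tag{4}$$
In particular,
$$\mathbb E_0[\Lambda\Lambda']\le1+2\theta^2R+CR^2e^{8R}\le e^{C(\theta^2R+R^2)}.\tag{5}$$

For two independent draws from the prior, $\operatorname{tr}W^j$ is a $2j\sqrt q$-Lipschitz function of a Haar unitary matrix. It has mean zero, because Haar measure is invariant under multiplication by a phase. By (F1), its sub-Gaussian norm is at most $Cj$. Summing over $j$ shows that, for some $c_1>0$,
$$\mathbb E_{\rm prior}\,e^{c_1R^2/\beta^4}\le2.\tag{6}$$

**Step 3: two posterior draws are nearly orthogonal.** Let $A\ge1$ be a constant, to be fixed in Step 4. Suppose we observe $n\le N$ patients and also $Z_t=t\Delta+B_t$, where $0\le t\le5A\theta^2N$. Write $\langle\cdot\rangle$ for the posterior average over one draw, or two independent draws, of $(h,\Delta)$.

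Let $\mathcal L$ be the marginal density of these data with respect to the product of $P_0^n$ and the law of $B_t$. Extend $\mathbb E_0$ to that product. By Cauchy–Schwarz and (5),
$$\big(\mathbb E\langle1[R>u]\rangle\big)^2\le\mathbb E_0\big[\mathcal L^2\langle1[R>u]\rangle\big]=\mathbb E_{\rm prior}\big[1[R>u]\,(\mathbb E_0\Lambda\Lambda')^ne^{tQ}\big]\le\mathbb E_{\rm prior}\big[1[R>u]\,e^{CN(A\theta^2R+R^2)}\big].$$

Put $T=C_2Aa\theta^2$, where $C_2$ is large and does not depend on $A$. Recall that $N=a/\beta^4$. If $a$ is small and $R\ge T$, the last exponent is at most $c_1R^2/(2\beta^4)$. By (6),
$$\mathbb E\langle1[R>u]\rangle\le\sqrt2\,e^{-c_1u^2/(4\beta^4)}\qquad\text{for } u\ge T.$$

We take $c_0$ small enough, given $A$, that $T\le\theta^2/32$. Let $\zeta=(R-T)_+$. For $1\le j\le L+1$ and any fixed $C'$, the tail bound gives
$$\mathbb E\langle\zeta^j\rangle\le C\beta^{2j},\qquad\mathbb E\langle R^je^{C'R}\rangle\le C(T^j+\beta^{2j}).\tag{7}$$
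The constants in (7) do not depend on $A$.

**Step 4: the information in one more patient.** Define
$$J(n,t)=\mathbb E\langle h\rangle^2,\quad\tilde h=h-\langle h\rangle,\quad\tilde\Delta=\Delta-\langle\Delta\rangle,\quad\tilde Q=\tilde\Delta\cdot\tilde\Delta',\quad\Gamma=\langle\tilde h\Delta\rangle.$$
Applying (F3) to $h$ and to the entries of $\Delta$ gives
$$\partial_tJ=\mathbb E\|\Gamma\|^2,\qquad\partial_t\mathbb E\|\langle\Delta\rangle\|^2=\mathbb E\langle\tilde Q^2\rangle.\tag{8}$$

A new patient has predictive density $\langle\Lambda\rangle$ and changes $\langle h\rangle$ by $\langle\tilde h\Lambda\rangle/\langle\Lambda\rangle$. This change is a martingale increment of absolute value at most $2$. Hence
$$J(n+1,t)-J(n,t)=\mathbb E\,\mathbb E_0\frac{\langle\tilde h\Lambda\rangle^2}{\langle\Lambda\rangle}\le2\,\mathbb E\|\langle\tilde h\Lambda\rangle\|_0^2+2\,\mathbb E\,P_0[\langle\Lambda\rangle<\tfrac12].\tag{9}$$

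*The second term of (9).* Write $\langle\Lambda\rangle-1=u_1+u_2$, where $u_1$ collects the orders $1\le m\le L$. By (4),
$$\|u_1\|_0^2\le C\langle Re^{8R}\rangle,\qquad\|u_2\|_0^2\le C\langle R^{L+1}e^{8R}\rangle.$$
Given $V$, which is a uniform sign under $P_0$, the function $u_1$ is a polynomial of degree at most $2L$ in $X$. Markov's inequality, (F2) and Jensen's inequality give
$$P_0[\langle\Lambda\rangle<\tfrac12]\le C\|u_1\|_0^{2L+2}+16\|u_2\|_0^2\le C\langle R^{L+1}e^{CR}\rangle.\tag{10}$$

*The first term of (9).* For any function $\varphi$ of $h$ with $|\varphi|\le2$,
$$\|\langle\varphi\Delta^{\otimes m}\rangle\|^2=\langle\varphi\varphi'Q^m\rangle\le4\langle|Q|^m\rangle.\tag{11}$$
The same holds with $\tilde\Delta,\tilde Q$ in place of $\Delta,Q$. The order-zero term of $\langle\tilde h\Lambda\rangle$ vanishes. By (3), (4), (11) and the properties of $\alpha_m$,
$$\|\langle\tilde h\Lambda\rangle\|_0^2\le\theta^2\|\Gamma\|^2+C\sum_{m=2}^L\|\langle\tilde h\Delta^{\otimes m}\rangle\|^2+C\theta^2\langle R^L\rangle+C\langle R^{L+1}e^{8R}\rangle.\tag{12}$$

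We claim that, for $2\le m\le L$,
$$\|\langle\tilde h\Delta^{\otimes m}\rangle\|^2\le C\Big(\theta^2\|\Gamma\|^2+\langle\tilde Q^2\rangle+\sum_{j=2}^L\langle\zeta^j\rangle\Big).\tag{13}$$

Suppose first that $\langle\zeta\rangle>T$. Then (11) bounds the left side by $C(T^m+\langle\zeta^m\rangle)\le C\langle\zeta^m\rangle$.

Suppose instead that $\langle\zeta\rangle\le T$. Then $\|\langle\Delta\rangle\|^2=\langle Q\rangle\le8T\le\theta^2$. Expand $(\langle\Delta\rangle+\tilde\Delta)^{\otimes m}$ and sort the terms by the number of factors $\tilde\Delta$.

- The term with no such factor vanishes, because $\langle\tilde h\rangle=0$.
- Each term with one factor has squared norm at most $\theta^2\|\Gamma\|^2$.
- Each term with $j\ge2$ factors has squared norm at most $4\langle|\tilde Q|^j\rangle$, by (11).

Now $\tilde Q$ equals $Q$, minus its two one-draw posterior averages, plus $\langle Q\rangle$. Thus $|\tilde Q|\le16T+4\bar\zeta$, where $\bar\zeta$ is the sum of $\zeta$ and its three corresponding averages. Since $16T\le1/2$, either $|\tilde Q|\le1$ or $|\tilde Q|\le8\bar\zeta$. Jensen's inequality gives $\langle|\tilde Q|^j\rangle\le\langle\tilde Q^2\rangle+C\langle\zeta^j\rangle$. This proves (13).

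Combine (7)–(10), (12) and (13), and use $T^{L+1}\le\theta^2T^L$. We obtain
$$J(n+1,t)-J(n,t)\le A\theta^2\,\partial_tJ(n,t)+C\,\mathbb E\langle\tilde Q^2\rangle+C(\theta^2T^L+\beta^4).\tag{14}$$
The coefficient of $\theta^2\partial_tJ$ comes only from (9), (12) and (13), so it depends only on $L$. We define $A$ to be that coefficient.

**Step 5: summing over patients.** Let $\lambda=1/(A\theta^2N)$ and
$$\bar J_n=\int_0^{5/\lambda}\lambda e^{-\lambda t}J(n,t)\,dt.$$
Since $h$ is independent of $\Delta$, we have $\bar J_0=0$. Integrate (14) against the same weight.

Integration by parts and $0\le J\le1$ bound the first term by $(\bar J_n+e^{-5})/N$. By (8) and (7), the second term is at most
$$C\lambda\,\mathbb E\langle Q\rangle\big|_{t=5/\lambda}\le C\lambda(T+\beta^2)\le\frac CN\Big(a+\frac{\beta^2}{\theta^2}\Big).$$
Therefore
$$\bar J_{n+1}\le\Big(1+\frac1N\Big)\bar J_n+\frac{e^{-5}+\xi}N,\qquad\xi=C\Big(a+\frac{\beta^2}{\theta^2}+Na^L\theta^{2L+2}\Big).$$
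Iterating gives $\bar J_N\le(e-1)(e^{-5}+\xi)$. Since $J$ is nondecreasing in $t$, it follows that $J(N,0)\le2(e^{-5}+\xi)$.

Choose $\theta=\min\{\frac12,\,c_2(Na^L)^{-1/(2L+2)}\}$, with $c_2$ so small that the last term of $\xi$ is at most $1/20$. For $a\le1$ we have $\theta^2\ge cN^{-1/2}$, so $\beta^2/\theta^2\le C\sqrt a$. Taking $c_0$ small gives $\xi\le1/10$ and $J(N,0)\le1/4$.

Any test of $h$ based on the $N$ patients then errs with probability at least $(1-\mathbb E|\langle h\rangle|)/2\ge1/4$. The estimands depend on $h$ but not on $\Delta$. By (2), $\mathcal R_{\rm ATE}\ge c\theta^{L+1}$ and $\mathcal R_{\rm CATE}\ge c\theta$. These are the stated bounds. ∎

### A.3 Proof of Theorem 2

Let $\eta=N^{-1/2}$ and $\delta=\|g\|\le2$. Losses are bounded, so events of probability $O(\eta)$ can be discarded.

**Step 1: standardization.** Since $\Sigma_s\preceq\bar\Sigma/w$, fact (F5) applies to $\bar\Sigma^{-1/2}X$. Condition on subsample 1 and on the event in (F5). The standardized covariates then satisfy $\operatorname{Var}[x\mid s]\preceq CI$ and $\|\Delta\|^2\ge c\gamma\ge c$. For symmetric $A$, Gaussian moments give
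$$\|A\cdot\Phi\|_{L^4}\le C(\|A\|+|A\cdot\Delta|),\qquad\|x_1^\top Ax_2\|_{L^4}\le C\|A\|,\qquad\mathbb E\|\Phi\|^2\le Cp^2.\tag{15}$$

**Step 2: errors for a given list $\mathcal M$.** Condition also on subsample 2. The list has at most ten members, each of norm at most one. By (15), $\mathbb EH^2\le C(1+K)^2$. Likewise $\mathbb E\,\mathcal B(\Phi,\Phi')^2\le C(1+K)^2$ for independent copies $\Phi,\Phi'$.

Next, $\mathcal B(\Phi,\Delta)=A\cdot\Phi$ with $A=\sum_M\{(M\cdot\Delta)M+2M\Delta M\}$. Here $A\cdot\Delta=K$. Also $\|A\|^2\le CK$, because $\|M\Delta M\|\le\|M^{1/2}\Delta M^{1/2}\|$. Hence $\mathbb E\,\mathcal B(\Phi,\Delta)^2\le CK(1+K)$.

Split the error of $\hat K_2$ into its two linear terms and its doubly centered term. The bounds above show that there is a random variable $Z\ge1$ with $\mathbb EZ^2\le C$ such that
$$\|\hat F-\bar F\|\le Z\eta,\qquad|\hat K_0-K|+\|\hat K_1-Kb\|\le Z\eta(1+K),$$
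$$\|\hat K_2-K\Omega\|\le Z\big\{\eta\delta\sqrt{K(1+K)}+\eta^2(1+K)\big\}.$$

Discard the event $Z\eta>1/4$. Then $|\tilde K-K|\le2Z\eta(1+K)$ and $\tilde K\ge\max(K,\eta)/(4Z)$. The second bound follows from $\tilde K\ge\eta$ when $K\le4Z\eta$, and from $\hat K_0\ge K/2$ otherwise. With $k=\min\{1,\max(K,\eta)\}$, we obtain
$$E_\Omega:=\|\hat\Omega-\Omega\|\le CZ^2\Big(\frac{\eta\delta}{\sqrt k}+\frac{\eta^2+\eta\delta^2}k\Big),\qquad E_b:=\|\hat b-b\|\le\frac{CZ^2\eta}k.\tag{16}$$
Since $k\ge\eta$, this gives $E_\Omega+\delta^2E_b\le CZ^2\eta(1+\delta^2/k)$.

**Step 3: the size of $K$.** Splitting a candidate $U$ into positive and negative parts gives, by Lemma 1,
$$K\ge\frac{(U\cdot\Delta)^2}{2\|U\|^2}.\tag{17}$$
Suppose $\delta>0$, choose $j$ with $|g_j|\ge\delta/2$, and take $U=\hat G_j^{(2)}$. By (15), $U\cdot\Delta$ has mean $g_j\|\Delta\|^2$ and variance at most $C\|\Delta\|^4/N$. Thus $|U\cdot\Delta|\ge\delta\|\Delta\|^2/4$ outside an event of probability at most $C/(N\delta^2)$.

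Also $\|U\|\le\delta\|\Delta\|+Z_1p\eta$ for some $Z_1\ge1$ with $\mathbb EZ_1^2\le C$. Outside the exceptional event, (17) gives $k\ge c\min(1,r\delta^2)/Z_1^2$. On that event we use $k\ge\eta$. Together these yield $\mathbb E[\delta^2/k]\le C(1+1/r)$, which is trivial when $\delta=0$. On the retained events, therefore,
$$\mathbb E[E_\Omega+\delta^2E_b]\le C\eta(1+1/r).\tag{18}$$

**Step 4: proof of (i).** The numerator of the correction in (1) is $O(\delta^2)$, and all denominators are bounded below. The ATE error is thus at most $C(Z\eta+E_\Omega+\delta^2E_b)$. By (18), its mean is at most $C\rho$.

For the CATEs, the definition of $\hat g$ gives $\|\hat g\hat g^\top-gg^\top\|\le2E_\Omega$. Moreover,
$$\|\hat g\hat g^\top-gg^\top\|\ge\|\hat g-g\|\,\|\hat g+g\|/\sqrt2 .$$
Replacing $s$ by $-s$ leaves $\Omega$ and $b$ unchanged. We may therefore assume $E_g:=\|\hat g-g\|\le\|\hat g+g\|$. Then
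$$E_g\le C\min\{\sqrt{E_\Omega},\ E_\Omega/\delta\}.$$

The definition of $\hat\kappa$ gives $|\hat\kappa-\kappa|\,\|\hat g\|\le2\|\hat b-\kappa\hat g\|\le2E_b+CE_g$. The same quantity is also at most $C(\delta+E_g)$. The functions $s_\pm$ and the truncated ratios are Lipschitz, so the CATE error is at most
$$C\big(Z\eta+E_g+\min\{\delta,E_b\}\big).\tag{19}$$
Since $\min\{\delta,E_b\}\le(\delta^2E_b)^{1/3}$, the bound $C\rho^{1/3}$ follows from (18) and Jensen's inequality.

**Step 5: proof of (ii).** It suffices to show that $K\ge c$ with probability at least $1-Ce^{-cN}$. On that event, (16) gives $E_b\le CZ^2\eta$ and $E_\Omega\le CZ^2(\eta\delta+\eta^2)$. Considering $\delta\le\eta$ and $\delta>\eta$ separately gives $E_g\le CZ^2\eta$, and (19) completes the proof.

Condition on the groups in subsample 2. Let $d_i$ be the difference between the values of $s$ for the first two patients of block $i$. Then $|d_i|\le C$, and $\sum_i|d_i|\ge cn$ except with probability $e^{-cn}$. For $z\in\{\pm1\}^n$, write
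$$U(z)=\sum_iz_i\Phi_i=(z^\top d)\Delta+\mathcal E(z).$$
The quantity $v=\mathbb E\|\mathcal E(z)\|^2\le Cnp^2$ does not depend on $z$.

Consider $\|\mathcal E(z)\|$ and $\mathcal E(z)\cdot\Delta/\|\Delta\|$ as functions of the underlying $2n\times p$ standard Gaussian matrix $\Xi$. Both have gradient norm at most $C\|\Xi\|_{\rm op}$. This has $L^n$ norm at most $C\sqrt n$, because $p\le n$. Apply (F4) with $m=2$ and $m=n$, then Markov's inequality and a union bound over $z$. With probability at least $1-2e^{-n}$, every $z$ satisfies
$$\big|\|\mathcal E(z)\|-\sqrt v\big|\le Cn,\qquad|\mathcal E(z)\cdot\Delta|\le Cn\|\Delta\|.$$
Consequently,
$$\big|\|U(z)\|^2-v-(z^\top d)^2\|\Delta\|^2\big|\le Cn^2\big(\|\Delta\|+1+p/\sqrt n\big)\le Cn^2\|\Delta\|^2\big(\gamma^{-1/2}+r^{-1/2}\big).$$

Compare the maximizer $\hat z$ with a vector of signs of $d$. For large $C_1$, this gives $|\hat z^\top d|\ge cn$. It follows that $|U(\hat z)\cdot\Delta|\ge cn\|\Delta\|^2$ and $\|U(\hat z)\|\le Cn\|\Delta\|^2$. By (17), $K\ge c$. ∎

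### A.4 Proof of Corollary 1

Given Theorems 1 and 2, it remains to show that both risks are at least $cN^{-1/2}$. Take equal shares, $\Sigma_1=3I/2$ and $\Sigma_2=I/2$, so that the separation is $p\ge\gamma$. Assign treatment by a fair coin and set $Y(0)=0$. In both groups, let $Y(1)$ be Bernoulli with mean $1/2$ under one hypothesis and $1/2+1/(4\sqrt N)$ under the other. The Kullback–Leibler divergence between the two samples is bounded, so the two-point argument applies. ∎

### A.5 Proof of Proposition 1

Use the construction of A.2 with $h=1$ known, $n=N$ and $t=0$. Step 3 holds unchanged. Given the sample and the new patient's group $s$, that patient's covariates have density $\psi_s=\langle\sum_ms^m\ell_m[\Delta^{\otimes m}]\rangle$ with respect to $N(0,I)$. By (4) and (7),
$$\mathbb E\|\psi_s-1\|_0^2\le C(T+\beta^2)\le C\sqrt r.$$
Replacing every $\psi_s$ by $1$ therefore changes the prior-averaged probability of a correct prediction by at most $Cr^{1/4}$. After the replacement, the prediction is independent of the group. It is then correct with probability at most the largest share. ∎

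### A.6 Proof of Proposition 2

Use the groups, treatments and outcomes of A.2 with $L=2$ and $\theta=1/2$. Let $m=\lceil\gamma\rceil$, let $O$ be a Haar orthogonal $p\times p$ matrix, and for $u>0$ set
$$\Sigma_s=O\operatorname{diag}\big(I_{p-m},\ u(1+4s/5)I_m\big)O^\top .$$
The separation is $(16/15)^2m>\gamma$ for every $u$.

By rotation invariance, the covariates carry information about $h$ only through their $N\times N$ Gram matrix. This matrix equals $W_0+uW_1$. Here $W_0$ is Wishart with $p-m\ge N$ degrees of freedom, so it has a density. It is independent of $W_1$ and of all groups, treatments and outcomes.

Translation is continuous in $L^1$. As $u\to0$, the joint law of the Gram matrix and $(D_i,Y_i)_{i\le N}$ therefore converges in total variation to $\text{law}(W_0)\otimes\pi^N$, under either value of $h$. The gaps in (2) remain constant, which proves the claim. ∎

## Appendix B: The Estimation Algorithm

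**Algorithm 1** (two groups). Form five disjoint subsamples, each with $n=\lfloor N/20\rfloor$ blocks of four patients. Let $\hat G_j^{(k)}$ be the average of $G_j$ over subsample $k$.

1. **Standardize.** Let $\hat\Sigma$ be the average of $XX^\top$ in subsample 1. Use $x=\hat\Sigma^{-1/2}X$ in all other subsamples.

2. **Choose directions.** The candidates are $\hat G_1^{(2)},\dots,\hat G_4^{(2)}$.
   - *Optional step:* add the candidate $\sum_i\hat z_i\Phi_i$, where $\hat z\in\{\pm1\}^n$ maximizes $\|\sum_iz_i\Phi_i\|$ in subsample 2.
   - Scale each nonzero candidate to norm one and write it as $M_+-M_-$, its positive and negative spectral parts. Let $\mathcal M$ list all these parts.

3. **Estimate moments.** In subsample 5, let $\hat F$, $\hat K_0$ and $\hat K_1$ be the averages of $F$, $H$ and $(F^1-F^4)H$. Set
$$(\hat K_2)_{jl}=\mathcal B(\hat G_j^{(3)},\hat G_l^{(4)}),\qquad\tilde K=\max(\hat K_0,N^{-1/2}),\qquad\hat\Omega=\hat K_2/\tilde K,\qquad\hat b=\hat K_1/\tilde K.$$

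4. **Estimate the ATE.** Evaluate (1) at $(\hat F,\hat\Omega,\hat b)$ for $d=1$ and $d=0$, and take the difference. In doing so, truncate $\hat F_j$ below at $\epsilon$ and the last denominator below at $\epsilon^2$.

5. **Estimate the CATEs.** Let $\hat g$ minimize $\|\hat\Omega-gg^\top\|$. Let $\hat\kappa$ minimize $\|\hat b-\kappa\hat g\|$ over $|\kappa|\le w^{-1/2}$. For each sign, clip the coordinates of $f=\hat F+s_\pm(\hat\kappa)\hat g$ to $[0,1]$ and compute
$$\frac{f_4}{\max(f_3,\epsilon)}-\frac{f_2}{\max(f_1,\epsilon)}.$$

6. **Report.** Clip all estimates to $[-1,1]$ and sort the two CATEs.
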